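\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Cost of Substituting No-Overbidding Verification for Money\\ in Bayesian and Large-Supply Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verifying that agents do not overbid can replace money when each agent wants one thing, but not when she chooses between two. We determine how much welfare this failure costs. With independent finitely supported priors, Bayesian incentives, and the option to withhold assignments, any allocation rule can be replaced by a truthful one without money that keeps a fraction $c^*\approx0.8406$ of its expected welfare. No larger fraction can be guaranteed. Without withholding, the exact constant is $3/4$. The constant $c^*$ is also the limit, as supply grows, of the best worst-case guarantee of prior-free truthful-in-expectation combinatorial auctions with this verification and a fixed number $d\ge3$ of goods.
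\end{abstract}

\section{Introduction}

A designer who cannot charge payments may still be able to check part of what agents tell her. A natural check is that nobody overstates a value. Fotakis, Krysta and Ventre~\cite{FKV} showed that, for single-minded bidders, this check implements every deterministic allocation rule that money does.

Ceppi, Kash and Frongillo~\cite{CKF} asked what must be checked for richer types. They call a report \emph{harmless} if it cannot benefit the agent. Once an agent values two assignments, some underbids are no longer harmless. For the class of all truthful-in-expectation rules, with a null assignment and at least two others, a type without ties has no harmless reports except its scaled-down copies. So implementing all these rules \emph{exactly} takes nearly complete verification.

We ask how far this conclusion can be improved by giving up some welfare. If the designer can only prevent overbidding, what fraction of a given rule's welfare can she keep? The answer is
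\begin{equation}\label{eq:kappa}
c^*=\frac1{1+\kappa}\approx0.8406,\qquad\text{where}\qquad
\kappa=\sup_{\gamma>0,\ 0<\tau<1}\ \frac{1-\tau}{1/\gamma+\tau^{-\gamma}} .
\end{equation}
We prove this, with matching bounds, in two settings.

The first (Theorem~\ref{thm:bayes}) allows any number of agents and any feasibility constraint. It assumes known, independent, finitely supported priors and Bayesian incentives, and it lets the designer withhold an agent's assignment. We also find the exact constants when withholding is impossible, as with a public project, and under a stronger \emph{evidence} verification, where an agent can conceal a value but cannot shade it. Table~\ref{tab:main} lists them.

The second (Theorem~\ref{thm:ca}) has no priors and uses dominant strategies. In combinatorial auctions with a fixed number $d\ge3$ of goods and $b$ copies of each, the best worst-case guarantee of a truthful-in-expectation mechanism tends to $c^*$ as $b\to\infty$.

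\begin{table}[h]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
Verification & With withholding & Without withholding\\
\midrule
No overbidding & $c^*\approx0.8406$ & $3/4$\\
Evidence & $8/9$ & $3/4$\\
\bottomrule
\end{tabular}
\caption{The exact fraction of expected welfare that can be guaranteed without money, for independent finitely supported priors and Bayesian incentives.}
\label{tab:main}
\end{table}

In all our hard instances each agent values just two assignments. Thus the two-assignment obstacle identified in~\cite{CKF} accounts for the entire worst-case loss in these settings. Further assignments cost nothing more.

\section{Related Work}

Partial verification goes back to Green and Laffont~\cite{GL}. The closest welfare bounds are those of~\cite{FKV}, who show that truthful-in-expectation auctions with no overbidding have approximation ratio at least $1.09$. For general valuations over $d$ goods with supply $b$, they give ratios $O(b\,d^{1/b})$ and $O(d^{1/(b+1)}\log(bd))$ by polynomial-time deterministic and universally truthful mechanisms, respectively. For truthfulness in expectation and large supply, we bring the upper and lower bounds together at $1/c^*\approx1.1896$.

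Dughmi and Ghosh~\cite{DG} prove a lower bound of about $1.094$ for agents who can hide options; see also~\cite{CGL}. Our hard instances build on their example of a contested good and a fallback. Our evidence verification, in the spirit of~\cite{Dye}, is stronger than their model because options cannot be invented. Bidders who maximize value and pay their bids face incentives like those under no overbidding~\cite{FB}. Fotakis, Tzamos and Zampetakis~\cite{FTZ} obtain nearly optimal welfare with a different tool, which verifies the whole type of a few agents.

We borrow several techniques. Withholding in place of payment appears in~\cite{CGG}, and budgets of artificial currency in~\cite{HZ}. Replacing reports by surrogates with the same distribution is the method of the Bayesian reductions with money~\cite{HL,HKM,BH}. Learning prices from a sample is standard~\cite{DH}, and~\cite{FKV} use the highest bid to fix the scale of prices. Our main new ingredients are the rule in Theorem~\ref{thm:rule} and the prior that matches it.

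\section{Preliminaries}

We begin with one agent and a finite set $S$ of assignments. Her type $\theta\in\R_{\ge0}^S$ lists her values. An allocation $a$ is a probability vector on $S$ and is worth $a\cdot\theta$ to her. An allocation rule $f$ maps reports to allocations. Inequalities between vectors are coordinatewise, and $|a|$ is the sum of the entries of $a$.

\medskip\noindent\textbf{Withholding.}
A designer who may withhold can also use vectors $a\ge0$ with $|a|<1$. With the remaining probability the agent gets nothing, which is worth $0$.

\medskip\noindent\textbf{Verification.}
Under \emph{no overbidding}, type $\theta$ can report any $\hat\theta\le\theta$. Under \emph{evidence}, she can report $\hat\theta$ only if $\hat\theta_s\in\{0,\theta_s\}$ for all $s$.

\medskip\noindent\textbf{Truthfulness.}
A rule $f$ is truthful if every report available to $\theta$ is harmless, that is, $f(\theta)\cdot\theta\ge f(\hat\theta)\cdot\theta$. Under no overbidding, this says that the harmless set of $\theta$ contains the box $[0,\theta]$.

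\medskip\noindent\textbf{Several Agents.}
An instance has a nonempty set $\mathcal O\subseteq S_1\times\dots\times S_n$ of feasible outcomes. A mechanism maps report profiles to distributions on $\mathcal O$ and, if allowed, may then withhold from any agents. It is \emph{truthful in expectation} if the rule each agent faces is truthful for all reports of the others. Given independent priors, it is \emph{Bayesian truthful} if that rule is truthful after averaging over the others' true types. Welfare is the sum of the agents' values.

\section{Limits with Two Assignments}

Every type in this section has the form $(1,t)$ with $0\le t\le1$. The assignment $s_1$ is scarce and worth $1$. The fallback $s_2$ is plentiful and worth $t$.

\subsection{The loss, informally}

With money, a price on $s_1$ directs it to the types with the worst fallback. Without money, everyone would like to claim a bad fallback. Suppose type $t$ receives $s_1$ with probability $h(t)$ and $s_2$ with probability $l(t)$, so her value is $U=h+tl$. Deterring small underbids requires $U'\ge l$, which means $h\ge U-tU'$. If $t$ has distribution function $t^\gamma$, integration by parts gives
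\[
\E[h]\ge(1+\gamma)\E[U]-\gamma .
\]
A limit on the supply of $s_1$ therefore limits welfare.

\begin{example}
Let $\gamma=1/2$, and let $s_1$ be available for half of the population. Giving it to the types $t\le1/4$ and giving $s_2$ to the rest yields $19/24$. The inequality above allows only $2/3$. The ratio $16/19\approx0.842$ is already close to $c^*$.
\end{example}

\subsection{Formal treatment}

For a prior with $q=\Pr[t=0]$, our benchmark gives $s_1$ to type $t=0$ and $s_2$ to all others. Its expected value is $q+\E[t]$. On a finite support, a price just below $1$ on $s_1$ implements it.

\begin{theorem}\label{thm:lower}
Take any setting in Table~\ref{tab:main}, with constant $c$, and any $\eps>0$. There is a finitely supported prior with $q\ge1/3$ such that every truthful rule that assigns $s_1$ with overall probability at most $q$ has expected value at most $(c+\eps)(q+\E[t])$.
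\end{theorem}

\begin{proof}
\textbf{No overbidding, with withholding.}
Fix $\gamma>0$, $\tau\in(0,1)$ and an integer $N\ge2$. Put $\delta=\tau^{1/N}$ and $\lambda=\delta^\gamma$. For $0\le k<N$, type $k$ has $t=\delta^k$ and probability $(1-\lambda)\lambda^k$. Type $N$ has $t=0$ and probability $q=\lambda^N=\tau^\gamma$. Let $U_k$ be the value that type $k$ receives and $h_k$ her probability of $s_1$.

For $1\le k<N$, type $k-1$ obtains $h_k+(U_k-h_k)/\delta$ by reporting type $k$. Truthfulness gives $(1-\delta)h_k\ge U_k-\delta U_{k-1}$. Also $U_{N-1}\ge h_N=U_N$ and $U_0\le1$. Set $\gamma_N=(1-\lambda)/(1-\delta)$, and note that $\gamma_N(1-\delta\lambda)=(1-\lambda)(1+\delta\gamma_N)$. The supply constraint yields
\begin{align*}
q&\ge\gamma_N\sum_{k=1}^{N-1}\lambda^k(U_k-\delta U_{k-1})+qU_N\\
&=\gamma_N\Big[(1-\delta\lambda)\sum_{k=0}^{N-1}\lambda^kU_k-U_0+\delta qU_{N-1}\Big]+qU_N
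\ \ge\ (1+\delta\gamma_N)\E[U]-\gamma_N .
\end{align*}
Summing a geometric series gives $\E[t]=\gamma_N(1-q\tau)/(1+\delta\gamma_N)$. As $N\to\infty$ we have $\delta\to1$ and $\gamma_N\to\gamma$, so
\[
\frac{\E[U]}{q+\E[t]}\le\frac{q+\gamma_N}{q(1+\delta\gamma_N)+\gamma_N(1-q\tau)}
\longrightarrow\Big(1+\frac{1-\tau}{1/\gamma+\tau^{-\gamma}}\Big)^{-1}.
\]
It remains to see that the supremum in~\eqref{eq:kappa} can be approached with $q\ge1/3$. For fixed $\tau$, the best $\gamma$ satisfies $1/\gamma=\ln(1/q)/q$. If then $q<1/3$, the fraction in~\eqref{eq:kappa} is below $1/6$, whereas $(\gamma,\tau)=(1/2,1/4)$ gives $3/16$.

\textbf{Evidence, with withholding.}
Let $t$ be $0$ or $1/2$ with equal probability, so the benchmark is $3/4$. Suppose type $0$ receives $s_1$ with probability $h$. The other type receives it with probability at most $1-h$, so her value is at most $1-h/2$. She gets at least $h$ by concealing her fallback, so $h\le2/3$. The expected value is at most $(1+h/2)/2\le2/3=\frac89\cdot\frac34$.

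\textbf{Without withholding.}
Let $t$ be $0$ or $1-\eta$ with equal probability, so the benchmark is $1-\eta/2$. Under either verification, the second type can report $0$. She strictly prefers $s_1$ to $s_2$ and always gets one of them, so she must receive $s_1$ at least as often as type $0$. Type $0$ thus receives it with probability at most $1/2$, and the expected value is at most $3/4$. Take $\eta$ small.
\end{proof}

\section{More Than Two Assignments}

We now show that these examples are the worst possible. Let $J$ be a finite set of \emph{options}, and let $v\in\R_{\ge0}^J$ list the agent's values for them. At first we represent scarcity by prices. The prices are only for the designer's accounting, and the agent never pays them.

\begin{definition}
A \emph{selection rule} maps each $v$ to a vector $x(v)\in\R_{\ge0}^J$ with $|x(v)|\le1$. It is
\begin{itemize}
\item \emph{safe} if $x(w)\cdot w\ge x(v)\cdot w$ whenever $w\ge v$;
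\item \emph{monotone} if $x(w)\cdot w\ge x(v)\cdot v$ whenever $w\ge v$;
\item \emph{full} if $|x(v)|=1$ for all $v$;
\item \emph{$c$-efficient at prices $p$} if $x(v)\cdot(v-p)\ge cv_j-p_j$ for all $v$ and $j$.
\end{itemize}
\end{definition}

\subsection{No overbidding with withholding}

Consider one option of value $v$ and price $p<v$, together with a free fallback of value $z$. If the incentive and efficiency constraints are both tight and $U=v$ at $z=v$, the agent's value solves a differential equation and equals $cz+(1-c)z(v/z)^{v/p}$. Our rule pieces these curves together across the options and gives the agent the minimum of the resulting function.

\begin{theorem}\label{thm:rule}
For all prices $p\in\R_{>0}^J$ there is a safe, $c^*$-efficient selection rule. It selects only options with $v_j>p_j$.
\end{theorem}

\begin{proof}
Write $c=c^*$, so that $(1-c)/c=\kappa$. Call $j$ \emph{eligible} if $v_j>p_j$. If no option is eligible, set $x(v)=0$. This meets the efficiency condition, and no type gains by reporting such a $v$. Otherwise, let $T$ be the largest value of an eligible option. For $z>0$ define
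\begin{align*}
\beta_v(z)&=\max\Big\{0,\ \max_{j\text{ eligible}}\frac{v_j-z}{p_j}\Big\},\\
K_v(z)&=(1-c)\,z\,\exp\int_z^\infty\frac{\beta_v(y)}{y}\,dy,\\
G_v(z)&=cz+K_v(z)e^{\beta_v(z)} .
\end{align*}
Let $\psi(z)=(\ln K_v)'(z)=(1-\beta_v(z))/z$, which is continuous. On an interval in $(0,T]$ where option $j$ attains $\beta_v$, we have
\[
\psi(z)=\frac1{p_j}-\frac{v_j/p_j-1}{z}.
\]
This is increasing, so $\ln K_v$ is convex on $(0,T]$. On the same interval, $K_ve^{\beta_v}$ is a positive multiple of $z^{1-v_j/p_j}$. Hence $G_v(z)\to\infty$ as $z\to0$. Since $G_v(z)=z$ for $z\ge T$, the function $G_v$ has a minimizer $t\in(0,T]$. Fix one, and put $C=K_v(t)e^{\beta_v(t)}$.

\textbf{The rule.}
The one-sided derivatives of $G_v$ at $t$ are $c+C(\psi(t)+\beta_v'(t^\pm))$. The left one is at most $0$ and the right one is at least $0$. So $-c/C-\psi(t)$ is a subgradient of the convex function $\beta_v$ at $t$. It is therefore the slope of a convex combination of the affine functions that attain $\beta_v(t)$, possibly including the zero function. Write this combination as
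\[
\ell(z)=\sum_{j\text{ eligible}}\lambda_j\frac{v_j-z}{p_j},\qquad\lambda_j\ge0,\quad\sum_j\lambda_j\le1 .
\]
Then $\ell\le\beta_v$ and $\ell(t)=\beta_v(t)$. Define $x=x(v)$ by $x_j=C\lambda_j/p_j$ for eligible $j$, and $x_j=0$ otherwise. From the slope of $\ell$ and its value at $t$ we get
\begin{equation}\label{eq:facts}
|x|=c+C\psi(t),\qquad x\cdot v=C\beta_v(t)+|x|t=ct+C=\min_zG_v(z),\qquad x\cdot p\le C .
\end{equation}

\textbf{Feasibility.}
We claim that for all $z>0$ and $y\ge0$,
\begin{equation}\label{eq:key}
cz+K_v(z)e^y\ge|x|z+Cy .
\end{equation}
For $z\le T$, use the convexity of $\ln K_v$, the bound $e^u\ge1+u$, and $t\psi(t)=1-\beta_v(t)$:
\[
K_v(z)e^y\ge C\exp\big(y-\beta_v(t)+\psi(t)(z-t)\big)\ge C\big(y+\psi(t)z\big).
\]
By~\eqref{eq:facts}, this is~\eqref{eq:key}. Taking $z=T$ and $y=0$ shows that $|x|\le1$, so $x$ is feasible. For $z\ge T$, claim~\eqref{eq:key} reads $z\,(c+(1-c)e^y-|x|)\ge Cy$. The coefficient of $z$ is nonnegative, so this follows from the case $z=T$.

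\textbf{Safety.}
Let $w\ge v$. Options eligible for $v$ are eligible for $w$, so $\beta_w\ge\beta_v$ and $K_w\ge K_v$. For every $z>0$, inequality~\eqref{eq:key} with $y=\beta_w(z)$ gives
\[
G_w(z)\ge|x|z+C\beta_w(z)\ge|x|z+C\sum_j\lambda_j\frac{w_j-z}{p_j}=x\cdot w .
\]
By~\eqref{eq:facts} applied to $w$, we conclude that $x(w)\cdot w=\min_zG_w(z)\ge x(v)\cdot w$.

\textbf{Efficiency.}
By~\eqref{eq:facts}, $x\cdot(v-p)\ge ct$. An ineligible option has $cv_j-p_j\le0$, and an eligible one has $v_j\le t+\beta_v(t)p_j$. It thus suffices to prove $\beta_v(t)\le1/c=1+\kappa$.

Assume $\beta_v(t)>0$ and put $\gamma=ct/C>0$. Then $\ell(0)=x\cdot v/C=1+\gamma$. The function $\ell$ is strictly decreasing and positive at $t$, so it vanishes at $t/\tau$ for some $\tau\in(0,1)$. Hence $\beta_v(t)=(1+\gamma)(1-\tau)$, and
\[
\beta_v(t)+\int_t^\infty\frac{\beta_v(y)}y\,dy\ \ge\ \ell(t)+\int_t^{t/\tau}\frac{\ell(y)}y\,dy\ =\ (1+\gamma)\ln\frac1\tau .
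\]
So $C\ge(1-c)t\,\tau^{-1-\gamma}$, which rearranges to $\kappa\gamma\tau^{-\gamma}\le\tau$. The definition of $\kappa$ now gives
\[
\gamma(1-\tau)\le\kappa+\kappa\gamma\tau^{-\gamma}\le\kappa+\tau .
\]
Adding $1-\tau$ to both ends yields $\beta_v(t)\le1+\kappa$.
\end{proof}

\subsection{No overbidding without withholding}

Here we give the agent a budget that grows with her report, and spend it in her interest.

\begin{lemma}\label{lem:full}
For all prices $p\in\R_{>0}^J$ there is a safe, full, $\frac34$-efficient selection rule.
\end{lemma}

\begin{proof}
Shifting all prices equally does not affect the efficiency of a full rule, so assume the lowest price is $0$. Define
\[
B=B(v)=\max\{\min(p_j,v_j/4):v_j\ge p_j\}.
\]
Let $x(v)$ maximize $x\cdot v$ over probability vectors with $x\cdot p\le B$, and let $\phi$ be the maximum. The budget is nondecreasing in $v$, so the rule is safe. For efficiency it suffices to show $\phi\ge B+\frac34v_k-p_k$ for every $k$.

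\textbf{Case 1: $p_k\le B$.} If $v_k\ge4B$, then $\phi\ge v_k$ suffices. Otherwise let $j$ attain $B$, so that $B\le p_j\le v_j$ and $v_j\ge4B$. Choose $\lambda\in[0,1]$ with $\lambda p_j+(1-\lambda)p_k=B$. The inequality $\lambda v_j+(1-\lambda)y\ge B+\frac34y-p_k$ is affine in $y$ and holds at $y=0$ and $y=4B$. It therefore holds at $y=v_k$, where its left side is at most $\phi$.

\textbf{Case 2: $p_k>B$.} Case 1, applied to an option of price $0$, gives $\phi\ge B$. This suffices if $v_k<p_k$. Otherwise $B\ge v_k/4$. Selecting $k$ with probability $B/p_k$, and a free option otherwise, shows that
\[
\phi-B\ge\frac{v_k}4\Big(\frac{v_k}{p_k}-1\Big)\ge\frac34v_k-p_k ,
\]
because $v_k^2/(4p_k)+p_k\ge v_k$.
\end{proof}

\subsection{Evidence with withholding}

Under evidence verification, the designer can withhold any assignment reported to be worthless. An agent then receives exactly her reported value, so monotonicity is enough.

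\begin{lemma}\label{lem:mono}
For all prices $p\in\R_{>0}^J$ there is a monotone, $\frac89$-efficient selection rule.
\end{lemma}

\begin{proof}
If $p_j<\frac89v_j$, put $\sigma_j=1-p_j/v_j$ and $U_j=v_j(1-\frac1{9\sigma_j})$. Otherwise put $U_j=0$. We give the agent value exactly $U=\max_jU_j$, which is nondecreasing in $v$. If $U=0$, select nothing; every $\frac89v_j-p_j$ is then at most $0$. Otherwise let $j$ attain $U$ and let $k$ maximize $\frac89v_k-p_k$. This maximum is positive.

If $v_k\ge U$, select $k$ with probability $U/v_k$. Then $x\cdot(v-p)=U\sigma_k\ge U_k\sigma_k=\frac89v_k-p_k$.

If $v_k<U$, choose units so that $v_j=1$, and write $v_k=1-z$. Select $k$ with probability $\alpha=1/(9\sigma_jz)\in(0,1)$ and $j$ otherwise. The value is $1-\alpha z=U$, and
\[
x\cdot(v-p)-\Big(\frac89v_k-p_k\Big)\ge\sigma_j(1-\alpha)-(1-z)\Big(\frac89-\alpha\Big)
=\sigma_j\big[1-\alpha-z(1-z)\,\alpha(8-9\alpha)\big].
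\]
The bracket is nonnegative if $\alpha\ge8/9$. If not, $z(1-z)\le1/4$ shows that it is at least $(3\alpha-2)^2/4$.
\end{proof}

\subsection{A lemma that removes the prices}

\begin{lemma}\label{lem:supply}
Let $\mathcal C$ be the class of safe rules, of safe and full rules, or of monotone rules, and let $c$ be $c^*$, $3/4$ or $8/9$, respectively. Let $q$ be a probability vector on $J$, and let $v^k$ be a value vector for each $k\in J$. Then some $x\in\mathcal C$ satisfies
\[
\sum_kq_k\,x(v^k)\le q\qquad\text{and}\qquad\sum_kq_k\,x(v^k)\cdot v^k\ge c\sum_kq_kv^k_k .
\]
\end{lemma}

\begin{proof}
The class $\mathcal C$ is convex, and by Tychonoff's theorem it is compact under pointwise convergence. So the vectors
\[
\Big(\sum_kq_k\big(x(v^k)\cdot v^k-cv^k_k\big),\ \ q-\sum_kq_k\,x(v^k)\Big),\qquad x\in\mathcal C,
\]
form a compact convex set. Suppose it misses the nonnegative orthant. Then some nonnegative vector has negative inner product with all its points. By compactness we can make this vector strictly positive, and scale it to $(1,p)$. The inner product equals
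\[
\sum_kq_k\big[x(v^k)\cdot(v^k-p)-(cv^k_k-p_k)\big].
\]
This is nonnegative for the $c$-efficient rule given by Theorem~\ref{thm:rule}, Lemma~\ref{lem:full} or Lemma~\ref{lem:mono}, a contradiction.
\end{proof}

\section{Multi-Agent Mechanisms}

With several agents, each option is a report submitted on an agent's behalf. Lemma~\ref{lem:supply} lets us keep the distribution of these reports unchanged, so the agents can be treated separately.

\begin{theorem}\label{thm:bayes}
Take any setting in Table~\ref{tab:main}, with constant $c$. For every instance with independent finitely supported priors and every rule $f$ mapping report profiles to distributions on $\mathcal O$, there is a Bayesian truthful mechanism without money whose expected welfare is at least $c$ times that of $f$. The statement is false for every larger constant, even for identically distributed agents with two assignments and welfare-maximizing $f$.
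\end{theorem}

\begin{proof}
Fix an agent whose prior gives probability $q_j$ to type $\theta^j$, for $j\in J$. Let $a^j$ be her allocation under $f$ when she reports $\theta^j$, averaged over the others' priors. For any report $\hat\theta$, let $v(\hat\theta)=(a^j\cdot\hat\theta)_{j\in J}$. Apply Lemma~\ref{lem:supply} with $v^k=v(\theta^k)$, using the class that has constant $c$. Let $x$ be the resulting rule and $r=q-\sum_kq_kx(v^k)\ge0$.

On report $\hat\theta$, choose the surrogate $\theta^j$ with probability $x_j(v(\hat\theta))$. With the remaining probability, mark the agent and draw her surrogate from $r/|r|$, or from $q$ if $r=0$. Do this independently for all agents. Run $f$ on the surrogates and withhold from the marked agents. A full rule marks nobody. In the case $c=8/9$, also withhold any assignment whose reported value is $0$.

A truthful agent is marked with probability $|r|$, so her surrogate has distribution exactly $q$. Hence, when the others are truthful, a type $\theta$ who reports $\hat\theta$ obtains $x(v(\hat\theta))\cdot v(\theta)$. In the case $c=8/9$ she obtains $x(v(\hat\theta))\cdot v(\hat\theta)$ instead. Every available report has $v(\hat\theta)\le v(\theta)$, so safety or monotonicity gives truthfulness. Her expected value is at least $c\sum_kq_k\,a^k\cdot\theta^k$, which is $c$ times her expected value under $f$. Summing over agents proves the guarantee.

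For the converse, take the prior of Theorem~\ref{thm:lower}, with $q=\Pr[t=0]$. Let there be $n=\lceil b/q\rceil$ agents, of whom at most $b$ may get $s_1$ while the rest get $s_2$. The number of agents with $t=0$ has mean at most $b+1$ and variance at most $n$. So the optimal expected welfare is at least $n(q+\E[t])-O(\sqrt n)$. Given a Bayesian truthful mechanism, average the rules faced by the $n$ agents. The average is truthful and assigns $s_1$ with probability at most $b/n\le q$. The mechanism's expected welfare is therefore at most $(c+\eps)\,n(q+\E[t])$. Let $b\to\infty$ and then $\eps\to0$.
\end{proof}

The guarantee holds for each agent's ex ante value, and $f$ need not be implementable with payments.

\section{Allocation-Dependent Verification}

In~\cite{FKV}, the designer checks only the assignment an agent receives, and being caught overbidding is infinitely bad for the agent. Our no-overbidding results, including the theorem in the next section, hold in that model with an arbitrarily small further loss.

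To see this, discard assignments that occur in no feasible outcome. With probability $\eps$, ignore the reports and choose a feasible outcome uniformly at random. Every overbid is now caught with positive probability, and underbids remain unprofitable. This argument does rely on the unbounded penalty. The impossibility results need no change, since they use only underbids.

\section{Application to Combinatorial Auctions}

There are $d$ goods with $b$ copies each, and any number of bidders. A bidder receives at most one copy of each good. She has arbitrary nonnegative values for the nonempty bundles and value $0$ for the empty one. Consider mechanisms without money that are truthful in expectation under no overbidding. Let $c(d,b)$ be the supremum of the fractions of optimal welfare that such a mechanism can guarantee in expectation on every profile.

\begin{theorem}\label{thm:ca}
For every fixed $d\ge3$, $\ \lim_{b\to\infty}c(d,b)=c^*$. The impossibility holds even for two-minded bidders whose desired bundles are publicly known.
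\end{theorem}

\begin{proof}
\textbf{Impossibility.}
Take $n=\lceil b/q\rceil$ independent bidders with the prior of Theorem~\ref{thm:lower} for $c^*$. Good $1$ plays the role of $s_1$. The fallback is good $2$ for odd-numbered bidders and good $3$ for the others. A bundle is worth as much as its best good. Since $q\ge1/3$, the benchmark's demand for each good has mean at most $b+2$. So the expected optimum is at least $n(q+\E[t])-O(\sqrt n)$. Averaging as in Theorem~\ref{thm:bayes} gives $\limsup_bc(d,b)\le c^*$.

\textbf{The mechanism.}
Fix $\eps<1/5$ with $1/\eps$ an integer. Let $k=\lceil\eps b\rceil$, $\delta=\eps^2/d$ and $P=\{\delta,2\delta,\dots,1\}^d$. For $p\in P$, let $x^p$ be the rule of Theorem~\ref{thm:rule} whose options are the nonempty bundles, priced additively.
\begin{enumerate}
\item Rank the bidders by their largest reported value, breaking ties by index. Give each of the first $k$ a bundle she reports as best. Stop if nobody remains or if the $k$th of these values is $0$. Otherwise choose units so that it is $1$. Call the set of remaining bidders $R$. All their values are at most $1$.
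\item Let $W(p)$ be the total expected value when $x^p$ is applied to every bidder in $R$, and let $Y_g(p)$ be the expected number of copies of good $g$ used. Extend these linearly to sub-probability distributions $\pi$ on $P$. Sample each bidder of $R$ independently with probability $\eps$. Sampled bidders get nothing. Let $\hat W$ and $\hat Y_g$ be the corresponding totals over the sample, divided by $\eps$. Using only the sample, choose $\pi$ to maximize $\hat W(\pi)$ subject to $\hat Y_g(\pi)\le(1+\eps)b$ for all $g$.
\item Take the unsampled bidders of $R$ in index order. Each independently draws a tentative bundle, possibly empty, from the rule $(1-4\eps)\sum_p\pi_px^p$ applied to her report. She receives it if the earlier tentative bundles contain fewer than $b-k$ copies of every good.
\end{enumerate}
At most $b$ copies of each good are assigned.

\textbf{Truthfulness.}
A bidder who is served in step 1 when truthful cannot do better. Any other bidder remains in $R$ if she underbids, and does not change the choice of units. Her report does not affect whether she is sampled. If she is not sampled, it affects neither $\pi$ nor the earlier draws. She thus faces a fixed mixture of safe rules and the empty rule.

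\textbf{Welfare.}
If the mechanism stops in step 1, it is optimal. Otherwise let $\OPT_R$ be the optimal welfare of $R$ alone, with the full supply. We claim that some distribution $\pi^*$ on $P$ has
\begin{equation}\label{eq:mix}
Y_g(\pi^*)\le b\ \text{ for all }g,\qquad W(\pi^*)\ge c^*\OPT_R-\eps^2b .
\end{equation}
If not, separation as in Lemma~\ref{lem:supply} gives $r\in\R_{>0}^d$ with
\[
W(p)-r\cdot Y(p)<c^*\OPT_R-\eps^2b-b|r|\qquad\text{for all }p\in P .
\]
Take $p_g=\min\{1,\delta\lceil r_g/\delta\rceil\}$. The rule $x^p$ never gives a bidder in $R$ a good of price $1$, and every other good has $p_g\ge r_g$. So $r\cdot Y(p)\le p\cdot Y(p)$. Now sum the efficiency inequality over $R$, using each bidder's bundle in an optimal outcome. For empty bundles, use $x^p(v)\cdot(v-p)\ge0$. This gives
\[
W(p)-r\cdot Y(p)\ge c^*\OPT_R-b|p|\ge c^*\OPT_R-b|r|-\eps^2b,
\]
a contradiction that proves~\eqref{eq:mix}.

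In what follows, $b\to\infty$ with $d$ and $\eps$ fixed, and all estimates are uniform over profiles. Each quantity $Q$ among the $W(p)$ and $Y_g(p)$ is a sum of terms in $[0,1]$. Its estimate $\hat Q$ is unbiased with variance at most $Q/\eps$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all these quantities satisfy
\[
|\hat Q-Q|\le b^{-1/4}(Q+b).
\]
Condition on a sample for which this holds. By linearity, the same bound holds for all mixtures over $P$.

For large $b$, it follows that $\pi^*$ is feasible in step 2 and that $Y_g(\pi)\le(1+2\eps)b$. Since $W\le\sum_gY_g$, both $W(\pi)$ and $W(\pi^*)$ are $O(b)$ and are estimated within $o(b)$. The unsampled bidders' share of $W(\pi)$ is therefore
\[
W(\pi)-\eps\hat W(\pi)\ge(1-\eps)W(\pi^*)-o(b).
\]
The tentative demand for each good has mean at most $(1-4\eps)(1+2\eps)b\le(1-2\eps)b$ and variance at most $b$. So each bidder passes the test in step 3 with probability $1-o(1)$, independently of her own draw. Step 3 thus yields expected welfare at least $(1-5\eps)W(\pi^*)-o(b)$, and this remains true without the conditioning.

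Let $H$ be the welfare from step 1. Then $H\ge\eps b$ and $\OPT\le H+\OPT_R$. For large $b$, the expected welfare is at least
\[
H+(1-5\eps)c^*\OPT_R-2\eps^2b\ \ge\ (1-2\eps)H+(1-5\eps)c^*\OPT_R\ \ge\ (1-5\eps)c^*\OPT .
\]
Letting $\eps\to0$ gives $\liminf_bc(d,b)\ge c^*$.
\end{proof}

\section{Conclusion}

Implementing every randomized rule exactly requires verifying almost every misreport. In the two settings studied here, preventing overbids is enough to keep about $84\%$ of the welfare when assignments can be withheld, and the constant $c^*$ cannot be improved.

Our impossibility results apply to dominant strategies as well as to Bayesian incentives. Our matching dominant-strategy mechanism, however, needs supply that is large relative to the number of goods. We have not determined the optimal constant for dominant strategies under arbitrary feasibility constraints, or for bounded penalties when only the received assignment is checked.

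\end{document}
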